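# THE LIMIT OF REUSING REPLICATIONS TO FIND STATIONARY POINTS: FOR GAUSSIAN INPUTS THE CRITICAL DIMENSION IS TWELVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood ratios allow a simulation replication run at one solution to be reused at others. We ask how many replications an optimizer needs once reuse is unrestricted. We consider $d$-dimensional Gaussian inputs whose mean is the decision variable, a bounded black-box output, and an arbitrary compact convex solution space. The goal is an $\varepsilon$-stationary point, for which the benchmark is the $\varepsilon^{-3}$ rate of variance-reduced gradient methods. We prove that, for fixed $d$, the worst-case exponent is smaller than 3 if and only if $d\le 11$. For $d\ge12$, every algorithm needs $\varepsilon^{-3}/\log^2(1/\varepsilon)$ replications on some instance, whose solution space grows as $\varepsilon\to0$. For $d\le11$, we give an algorithm that uses $\varepsilon^{-3+\eta}$ replications, where $\eta>0$ is a very small absolute constant. For $d\le4$, the optimal exponent is 2.

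## 1 INTRODUCTION

In many simulation optimization problems the decision variable acts only through the distribution of the random input:

$$\min_{\theta\in\Theta}H(\theta)=\mathbb E_{\xi\sim f(\cdot;\theta)}[h(\xi)].\tag{1}$$

The density $f$ is known, and each value of $h$ costs one simulation replication.

Because replications are expensive, it is natural to use each of them more than once. An output obtained at one solution can be reweighted by a likelihood ratio and used at another (Rubinstein and Shapiro 1993; Feng and Staum 2017). Inside an optimization run the iterates depend on the reused outputs, and this biases the estimators (Eckman and Feng 2018). Liu and Zhou (2020) proved that stochastic gradient descent with a fixed reuse window converges nonetheless, and Lin, Wang, and Zhou (2024) carried the analysis to natural policy gradient. Behind this work is the question of how small a budget suffices when every replication is put to its best use.

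Two rates are known for finding an $\varepsilon$-stationary point. Variance-reduced methods need $O(\varepsilon^{-3})$ samples and store none of them (Fang et al. 2018; Paczolay et al. 2026). With full reuse, Montenegro et al. (2026) obtain $\widetilde O(\varepsilon^{-2})$, assuming that the likelihood ratios have uniformly bounded variance. For Gaussian inputs, the model in the experiments of Liu and Zhou (2020), that variance is $e^{\|\theta-\theta'\|^2}-1$. The assumption is therefore useful only when the optimizer has a short distance to travel.

Existing lower bounds do not decide between these rates. The $\varepsilon^{-3}$ bounds of Arjevani et al. (2023), Paczolay et al. (2026), and Chen et al. (2026) let the dimension grow with $1/\varepsilon$. They also count calls to a restricted oracle. In (1), a stored replication can be reweighted anywhere at no simulation cost.

In this paper we study Gaussian inputs in a fixed dimension $d$, with bounded $h$ and an arbitrary compact convex $\Theta$. We count only replications and obtain the following worst-case bounds as $\varepsilon\to0$.

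| Dimension | Replications needed |
|---|---|
| $1\le d\le4$ | $\varepsilon^{-2+o(1)}$ |
| $d=5$ | at most $\varepsilon^{-5/2-o(1)}$ |
| $6\le d\le11$ | at most $\varepsilon^{-3+\eta}$, for an absolute $\eta>0$ |
| $d\ge12$ | $\varepsilon^{-3+o(1)}$ |

From dimension twelve on, no way of choosing, storing, or reweighting replications improves the exponent of variance reduction. Below twelve, the exponent can be improved. To our knowledge, this is the first lower bound with exponent 3 in a fixed dimension. We do not determine the exact exponent for $5\le d\le11$.

Our proofs use several ideas from noiseless local search. Hidden paths and random warm starts go back to Aldous (1983). Aaronson (2006) and Zhang (2009) obtain lower bounds by resampling the future of a path, and our counting argument is a noisy version of theirs. Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023) use paths and traps to study stationary points in low dimension with exact oracles. Penalizing a move by its length follows Ekeland (1974). The new difficulty is that under noise a deep valley is cheap to follow. We handle it by nesting valleys at many scales, and we show by a volume argument that eleven dimensions leave too little room for any equally hard instance.

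## 2 PROBLEM AND ALGORITHM

**Assumption 1.**

- The input is $\xi\sim\mathcal N(\theta,I_d)$, with density $\phi(\xi-\theta)$.
- The unknown function $h:\mathbb R^d\to[-1,1]$ is measurable.
- The solution space $\Theta\subset\mathbb R^d$ is known, nonempty, compact, and convex.

Let $Z$ be standard normal. Then $\nabla H(\theta)=\mathbb E[h(\theta+Z)Z]$, $\|\nabla H\|\le1$, and $\|\nabla^2H\|\le\mathbb E|Z_1^2-1|<1$. A point $\theta\in\Theta$ is *$\varepsilon$-stationary* if

$$\|\theta-\mathrm{Proj}_\Theta(\theta-\nabla H(\theta))\|\le\varepsilon .$$

A replication at $\theta\in\Theta$ returns $(\xi,h(\xi))$. Let $N_d(\varepsilon)$ be the least $N$ with the following property: for every $\Theta$, some algorithm uses at most $N$ replications and, for every $h$, returns an $\varepsilon$-stationary point with probability at least $2/3$. Memory and computation are unrestricted. Throughout, $d$ is fixed, $\varepsilon$ is sufficiently small, and $c,C$ denote positive constants that do not depend on $\varepsilon$.

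Given $n$ replications at $\theta^0$, the likelihood ratio estimator is

$$\widehat H(\theta)=\frac1n\sum_{i=1}^nh(\xi_i)\frac{\phi(\xi_i-\theta)}{\phi(\xi_i-\theta^0)} .$$

The next bound is uniform in $\theta$, so it also holds at solutions chosen using these same replications. Its proof is in Appendix A.1.

**Lemma 1.** Fix $p>0$. There is $\Lambda=\varepsilon^{-o(1)}$ such that, for $\varepsilon/20\le\Delta\le6$ and $n=\lceil\Lambda\Delta^{-2}\rceil$, with probability at least $1-\varepsilon^p$ both $|\widehat H-H|$ and $\|\nabla\widehat H-\nabla H\|$ are at most $\Delta$ on the ball of radius $\sqrt d+14$ around $\theta^0$.

We identify $z\in\mathbb Z^d$ with the *cell* $z+[0,1]^d$ and write $|\cdot|$ for the maximum norm. The *height* of a cell is

$$V(z)=\varepsilon^{-1}\Big(2-\min_{\theta\in\Theta\cap(z+[0,1]^d)}H(\theta)\Big),$$

with $V(z)=0$ if the cell misses $\Theta$. Let $\ell$ be the power of two in $[3/\varepsilon,6/\varepsilon)$. Then $0\le V\le\ell$, and $V(z)>0$ exactly when $z$ meets $\Theta$. We use two subroutines. Each draws one batch at a feasible point of the cell.

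- **Eval**$(z,\lambda)$, for $1/20\le\lambda\le\ell$, returns $V(z)$ within $\lambda$. It minimizes $\widehat H$ over the feasible part of the cell, with $\Delta=\lambda\varepsilon$. We charge it $\lambda^{-2}$ units.
- **Step**$(z)$, for $V(z)>0$, returns either an $\varepsilon$-stationary point or a cell $z'$ with $|z'-z|\le16$ and $V(z')\ge V(z)+1$. We charge it one unit.

To implement Step, take $\Delta=\varepsilon/4$ and start at the feasible minimizer of $\widehat H$ in the cell. Its value is within $\varepsilon/2$ of the best in the cell. Reusing the batch, iterate

$$\theta_{i+1}=\mathrm{Proj}_\Theta(\theta_i-\nabla\widehat H(\theta_i)),\qquad s_i=\|\theta_{i+1}-\theta_i\|\le2 .$$

If $s_i\le3\varepsilon/4$, then $\theta_i$ is $\varepsilon$-stationary. Otherwise

$$H(\theta_{i+1})-H(\theta_i)\le-s_i^2/2+\varepsilon s_i/4\le-\varepsilon s_i/8 .$$

Once $\sum_is_i\ge12$, the cell containing the iterate is a valid $z'$.

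One unit corresponds to $\varepsilon^{-2-o(1)}$ replications. Our algorithms make polynomially many calls, so for large $p$ the probability that any call fails is $o(1)$. In the analysis we replace a failed answer by a valid one. Repeating Step finishes within $\ell+1$ calls, and hence

$$N_d(\varepsilon)\le\varepsilon^{-3-o(1)}\quad\text{for every }d.\tag{2}$$

Our faster algorithm adds long moves found with cheap, imprecise evaluations. Define the *reward* of a move from $x$ to $z$ as

$$\Phi_x(z)=V(z)-V(x)-|z-x|/32 .$$

A move made by Step has reward at least $1/2$. The triangle inequality gives

$$0\le\Phi_x(z)-\Phi_x(x')-\Phi_{x'}(z)\le|z-x'|/16.\tag{3}$$

A *scale* is a power of two in $[1,\ell]$. For a scale $r$, an *$r$-cube* is an aligned dyadic cube of $r^d$ cells. The third subroutine looks in a cube $Q$ for a reward of at least $g$, where $g$ is a scale.

- **Search**$(x,Q,g)$ draws cells $z$ uniformly from $Q$, starting a new draw whenever it has spent less than one unit. It estimates $\Phi_x(z)$ within $\lambda/2$ for $\lambda=\ell,\ell/2,\dots,g$ in turn, and discards $z$ as soon as an estimate falls below $2g-\lambda/2$. A cell that is never discarded is *accepted*.

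An accepted cell has reward at least $g$, and a drawn cell with reward at least $2g$ is accepted. Put $\mu=\ell^{\eta_0}$, where the absolute constant $\eta_0>0$ is chosen in Lemma 5. The algorithm is as follows.

- Start at any cell $x$ that meets $\Theta$.
- At each iteration, carry out three steps.
  1. *Descent.* Run Step$(x)$. If it returns a stationary point, output that point.
  2. *Exploration.* Do the following for every triple of scales $r\le s\le\lambda$.
     - Choose an $s$-cube $P$ uniformly among those within distance $\mu^2s$ of $x$.
     - If $r=s$, put $Q=P$. Otherwise draw $\lambda^2$ uniform cells from $P$ and estimate $\Phi_x$ within $\lambda/2$ at each. Let $Q$ be the $r$-cube containing the first draw whose estimate is at least $-3\lambda/2$. If there is none, skip this triple.
     - Run Search$(x,Q,g)$ for every scale $g$.
  3. *Move.* Go to a cell accepted with the largest $g$. If no cell was accepted, go to the cell returned by Step.

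Each iteration costs $O(\log^4\ell)$ units.

## 3 COMPLEXITY ANALYSIS

We first prove that the exponent in (2) is optimal for $d\ge12$. We then show that the algorithm above improves it for $d\le11$. Finally we give sharper bounds in the lowest dimensions.

### 3.1 A Lower Bound from Dimension Twelve On

**Theorem 1** Under Assumption 1, if $d\ge12$, then $N_d(\varepsilon)\ge\varepsilon^{-3}/\log^2(1/\varepsilon)$ for all sufficiently small $\varepsilon$. This remains true if $h$ is required to be continuous and the algorithm may evaluate $h$ at any inputs it chooses.

*Proof.* Extra coordinates can be ignored by $h$ and fixed in $\Theta$, so let $d=12$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{11}$ and call $t$ time.

*The hidden path.* Let $D$ be large. Choose $J$ so that the numbers $D_k=D^{2^{k-J}}$ satisfy $2\le D_0<4$. Thus $D_k=D_{k-1}^2$ and $J\le\log_2\log_2D$. Put

$$m_k=\lceil D_{k-1}\rceil,\qquad R_k=D_k^{6/11},\qquad \bar R_k=30+4\sum_{i=1}^kR_i\le CR_k .$$

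Let $\pi_k:\mathbb R\to[-R_k,R_k]$ be the triangle wave of period $4R_k$ that is the identity on $[-R_k,R_k]$. We apply it coordinatewise.

We build a path $\gamma(t)\in\mathbb R^{11}$ from nested *blocks*. A block of level 0 is a single instant, called a *checkpoint*. A block of level $k\ge1$ that starts at position $p_0$ draws independent uniform *steps* $W_1,\dots,W_{m_k}$ from $[-D_{k-1},D_{k-1}]^{11}$ and sets

$$p_i=p_0+\pi_k(W_1+\dots+W_i).$$

The path first rests at $p_0$ for time $\bar R_k$. Then, for $i=1,\dots,m_k$, it runs two pieces:

- *child $i$*, an independent block of level $k-1$ started at $p_{i-1}$;
- *link $i$*, a straight motion from the end of that child to $p_i$, of duration $2(\bar R_{k-1}+4D_{k-1})$.

By induction, the path is $\frac12$-Lipschitz and stays within $\bar R_k-30$ of $p_0$. All durations are deterministic. The block has $n_k=m_1\cdots m_k$ checkpoints, and $D_k/4\le n_k\le CD_k$. Its duration $L_k$ satisfies $L_k/n_k\le L_{k-1}/n_{k-1}+C$, so $L_k\le CkD_k$.

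Let $\gamma$ be one block of level $J$ on $[0,L]$, where $L=L_J$, with $\gamma(t)=0$ for $t\le0$.

*The landscape.* Put $\rho(x)=\|y-\gamma(t)\|$, and call $\{\rho\le30\}$ the *tube*. A block of level $k\ge1$ with time interval $[a,b]$ has the convex *chamber*

$$G=\{(t,y):\ t\le b,\ \|y-\gamma(a)\|\le\min(t-a,\bar R_k)\},$$

and we call $a$ its birth time. In the tube, let $\tau(x)=t-\rho(x)/2$. Outside the tube, let $\tau(x)$ be the latest birth time of a chamber containing $x$, or $-30$ if there is none. Define

$$F(x)=(2\tau(x)-t)\,\mathbf 1\{-1\le t\le L\},\qquad X=\{(t,y):\|y\|\le t\le L-1\}.$$

Then $|F|\le2L$. Away from the tube, $F$ increases when one moves backward in time and toward the path. In the tube it increases forward in time. The next lemma, proved in Appendix A.2, makes this precise.

**Lemma 2.** Let $x_0=(t_0,y_0)\in X$. Unless $t_0=L-1$ and $\rho(x_0)\le28$, there is a unit direction $e$, feasible for $X$ at $x_0$, such that $F(x+se)\ge F(x)+s/5$ whenever $s\ge0$ and both $x$ and $x+se$ lie in the unit ball around $x_0$.

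Let $t_j$ be the time of checkpoint $j$. Let $\mathscr F_j$ be generated by the steps whose links end by time $t_j$. Define $F_j$ in the same way as $F$, after deleting the tube beyond time $t_j$ and all chambers born after $t_j$. Then $F_j$ is $\mathscr F_j$-measurable and $|F_j|\le2L$. The next lemma, proved in Appendix A.3, limits how much a single observation can reveal about the future of all checkpoints together.

**Lemma 3.** For every $x$, almost surely, $\ \sum_{j=1}^{n_J}\mathbb E[(F(x)-F_j(x))^2\mid\mathscr F_j]\le CJ^3$.

*The simulation model.* Put $\beta=4\sqrt{\log(1/\varepsilon)}$, $\kappa=30\beta\varepsilon$, and $D=c/(\kappa\log\log(1/\varepsilon))$, with $c$ small enough that $2\kappa L\le1/2$. Set

$$\Theta=\beta X,\qquad\bar h(\xi)=-\kappa F(\xi/\beta),\qquad\bar H(\theta)=\mathbb E[\bar h(\theta+Z)].$$

For $x_0$ and $e$ as in Lemma 2,

$$\langle\nabla\bar H(\beta x_0),e\rangle=-\kappa\,\mathbb E[F(x_0+Z/\beta)\langle Z,e\rangle].$$

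On $\{\|Z\|\le\beta\}$, pair $Z$ with its reflection across $e^\perp$ and apply Lemma 2. The complementary event contributes $o(\varepsilon)$, because $|\bar h|\le1/2$. We obtain

$$\langle\nabla\bar H(\beta x_0),e\rangle\le-\frac{\kappa}{5\beta}\mathbb E[\langle Z,e\rangle^2;\|Z\|\le\beta]+o(\varepsilon)\le-5\varepsilon.\tag{4}$$

We now replace $\bar h$ by a rapidly oscillating function. Partition $\mathbb R^d$ into cubes $Q$ of side $1/m$. Given $\bar h$, draw independent signs $Y_Q$ whose means are the averages of $\bar h$ over the cubes. Let $h=\sum_QY_Q\psi_Q$, where $\psi_Q$ is a known continuous function with values in $[0,1]$, supported inside $Q$, with average at least $1-1/m$ on $Q$.

As $m\to\infty$, the mean of $\nabla H(\theta)$ tends to $\nabla\bar H(\theta)$ and its variance tends to zero. Both gradients are 1-Lipschitz and $\Theta$ is compact. So for large $m$, with probability at least $0.99$,

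$$\sup_\Theta\|\nabla H-\nabla\bar H\|\le\varepsilon.\tag{5}$$

Evaluations of $h$ can be simulated with a *coin oracle*, which at a query $\xi$ returns a fresh sign with mean $\bar h(\xi)$. On the first visit to a cube $Q$, query a uniform point of $Q$ and store the answer as $Y_Q$.

Suppose that (5) holds and $\theta$ is $\varepsilon$-stationary. Put $\theta^+=\mathrm{Proj}_\Theta(\theta-\nabla H(\theta))$. Every feasible unit direction $e$ at $\theta^+$ satisfies $\langle\nabla H(\theta^+),e\rangle\ge-2\varepsilon$. By (4) and (5), $\theta^+/\beta$ must be one of the exceptional points of Lemma 2. Hence the $y$-part of $\theta/\beta$ is within 30 of $\gamma(L)$.

A successful algorithm with $N$ replications therefore yields a coin-oracle algorithm with $N$ queries that locates $\gamma(L)$ within 30 with probability at least $0.6$. Fix its internal randomness so that this remains true, and denote its queries by $\beta x_1,\dots,\beta x_N$. Only finitely many query points are now possible.

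*Counting queries.* Put $v_j(x)=\kappa^2\mathbb E[(F(x)-F_j(x))^2\mid\mathscr F_j]$. For a fixed $j$, interrupt the algorithm just before any query that would make $\sum_iv_j(x_i)$ exceed $1/100$. Let $\mathbb P$ be the joint law of all steps and the interrupted transcript. Let $\mathbb P_j$ be the same law when the oracle uses $F_j$ in place of $F$.

Under $\mathbb P_j$, the transcript is independent of the remaining steps given $\mathscr F_j$. Two signs with means $a,b\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(a-b)^2$. The chain rule thus gives

$$\mathrm{KL}(\mathbb P_j\|\mathbb P)\le\tfrac43\,\mathbb E_j\sum_i\kappa^2(F(x_i)-F_j(x_i))^2=\tfrac43\,\mathbb E_j\sum_iv_j(x_i)\le\tfrac4{300}.$$

The last step of the top block is independent of $\mathscr F_j$, so under $\mathbb P_j$ the probability of locating $\gamma(L)$ is $o(1)$. By Pinsker's inequality, the probability under $\mathbb P$ of succeeding without interruption is at most $0.1$.

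It follows that the original run has $\sum_{i\le N}v_j(x_i)>1/100$ with probability at least $1/2$. Summing expectations over $j$ and applying Lemma 3 gives $n_J/200\le CN\kappa^2J^3$. Therefore

$$N\ge c\,\varepsilon^{-3}(\log(1/\varepsilon))^{-3/2}(\log\log(1/\varepsilon))^{-4},$$

which implies the theorem. □

**Remark 1.** The hard solution space has diameter $O(1/\varepsilon)$, and some growth is unavoidable. On a fixed $\Theta$, applying Lemma 1 in every cell solves the problem with $\varepsilon^{-2-o(1)}$ replications.

### 3.2 A Smaller Exponent up to Dimension Eleven

**Theorem 2** There is an absolute constant $\eta>0$ such that, under Assumption 1, $N_d(\varepsilon)\le\varepsilon^{-3+\eta}$ for $d\le11$ and all sufficiently small $\varepsilon$.

*Proof.* We analyze the algorithm of Section 2. Exploration can be unproductive only if the good cells are hidden among many more cells that are nearly as good. Those cells are themselves good targets for earlier iterations, so they must be hidden in turn. We show that the required volumes eventually do not fit.

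The first ingredient is proved in Appendix A.4.

**Lemma 4.** Suppose that $\Phi_x\ge-2\ell$ on $Q$, and that at least $u$ cells of $Q$ have $\Phi_x\ge2g$. Then Search$(x,Q,g)$ accepts some cell with probability at least $c\min\{1,u/M(x,Q,g)\}$, where

$$M(x,Q,g)=\sum_{z\in Q}\max(-\Phi_x(z),g)^{-2}.$$

Let $x_1,\dots,x_{n+1}$ be the cells visited. Every move has reward at least $1/2$, and heights lie in $[0,\ell]$. Hence the total reward is at most $\ell$, and

$$\sum_i|x_{i+1}-x_i|\le32\ell,\qquad\Phi_{x_i}(x_j)\ge(j-i)/2\quad(i\le j),\tag{6}$$

where the second inequality uses (3).

Call iteration $i\le n$ *regular* if both of the following hold:

- Its expected reward, given the history through its Descent step, is at most $\mu$.
- $|x_j-x_i|\le\mu r$ for every scale $r$ and all $i\le j\le\min(i+8r,n+1)$.

The expected number of iterations violating the first condition is at most $\ell/\mu$. By (6), at most $256\ell/\mu$ iterations violate the second for each $r$.

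Let $I_0$ be the set of regular iterations, and define

$$I_{m+1}=\{i\in I_m:\ i-8r\in I_m\text{ for every scale }r\le\sqrt\ell\}.$$

The counts $e_m=n-|I_m|$ satisfy $e_{m+1}\le(\log_2\ell+2)(e_m+8\sqrt\ell)$. For $\eta_0\le1/2$ this gives $\mathbb E[e_{300}]\le\ell^{1-\eta_0+o(1)}$. It remains to bound $|I_{300}|$.

An *$m$-cloud at scale $\delta$* is a set $U$ of at least $\ell\delta^{m/20}/\mu$ cells such that each $z\in U$ has an index $i(z)\in I_{300-2m}$ with

$$\Phi_{x_{i(z)}}(z)\ge-\delta,\qquad|z-x_{i(z)}|\le4m\mu\delta .$$

The next lemma is proved in Appendix A.5.

**Lemma 5.** Let $d\le11$ and $\zeta=5^{-150}$. For a sufficiently small absolute $\eta_0>0$ and all large $\ell$, the following holds almost surely. If $m\le141$ and there is an $m$-cloud at a scale $\delta\in[\ell^\zeta,\ell^{1/10}]$, then $m\le140$ and there is an $(m+1)$-cloud at a scale in $[\delta,\delta^5]$.

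Suppose that $|I_{300}|\ge\ell/\mu$. The cells $x_i$ with $i\in I_{300}$ are distinct, so they form a 0-cloud at the scale in $[\ell^\zeta,2\ell^\zeta)$. Apply Lemma 5 repeatedly. The scales stay below $(2\ell^\zeta)^{5^{141}}\le\ell^{1/10}$, and we reach a 141-cloud, which the lemma excludes.

Therefore $\mathbb E[n]\le\ell^{1-\eta_0+o(1)}$. Stop the algorithm at ten times this bound. By Markov's inequality it succeeds with probability at least $0.9-o(1)$, and it uses $\varepsilon^{-3+\eta_0-o(1)}$ replications. Take $\eta=\eta_0/2$. □

Theorems 1 and 2, together with (2), identify the critical dimension.

**Corollary 3** Under Assumption 1, $N_d(\varepsilon)=\varepsilon^{-3+o(1)}$ if and only if $d\ge12$.

**Remark 2.** The constant $\eta$ obtained here is extremely small. Theorem 2 locates the threshold and does not establish a practical speedup.

### 3.3 The Optimal Exponent up to Dimension Four

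**Theorem 4** Under Assumption 1, for every fixed $d$,

$$c\,\varepsilon^{-2}\le N_d(\varepsilon)\le\varepsilon^{-\max(2,\,d/2)-o(1)} .$$

*Proof.* For the lower bound, take $\Theta=[-1,1]\times\{0\}^{d-1}$ and $\bar h(\xi)=\pm10\varepsilon\,\mathrm{sign}(\xi_1)$. Construct $h$ from $\bar h$ as in Theorem 1. Under (5), $|\partial_1H|\ge3\varepsilon$ on $\Theta$, so every $\varepsilon$-stationary point is within $\varepsilon$ of the endpoint determined by the unknown sign. Each coin query contributes relative entropy $O(\varepsilon^2)$ between the two cases. Hence $c\varepsilon^{-2}$ queries are necessary.

For the upper bound, put $J=\lceil\sqrt{\log\ell}\rceil$, $B=(2\ell)^{1/J}$, and $r_k=16(40B)^k$. Call two cells adjacent if their distance is at most 16. For a known set of cells $\mathcal D$ and $x\in\mathcal D$ with $V(x)>0$, we construct a procedure Climb$_k(\mathcal D,x)$ that returns one of the following:

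- (i) an $\varepsilon$-stationary point;
- (ii) a cell $z\in\mathcal D$ with $V(z)\ge V(x)+B^k$;
- (iii) a cell $z\notin\mathcal D$, adjacent to $\mathcal D$, with $V(z)\ge V(x)$.

In cases (ii) and (iii) we also require $|z-x|\le r_k$. Climb$_0$ is Step.

For $k\ge1$, put $\lambda=B^{k-1}/20$ and

$$\mathcal D_0=\{z\in\mathcal D:|z-x|\le r_k\},\qquad\Psi(z)=V(z)-\lambda|z-x|/r_{k-1}.$$

All estimates $\widehat\Psi$ below have precision $\lambda$. Each recursive call will start at a cell $z\in\mathcal D_0$ with $\Psi(z)\ge\Psi(x)$. If $|z-x|>r_k/2$, then $z$ already satisfies (ii), and we return it without making the call. Otherwise the call stays within $r_k$ of $x$ and changes the penalty in $\Psi$ by at most $\lambda$.

1. Evaluate $x$ and $\lceil r_k^{d/2}\rceil$ uniform cells of $\mathcal D_0$. Let $x_1$ be the sample with the largest estimate if that estimate exceeds $\widehat\Psi(x)+2\lambda$, and let $x_1=x$ otherwise. Then $\Psi(x_1)\ge\Psi(x)$, and no sample lies in $S=\{z\in\mathcal D_0:\Psi(z)>\Psi(x_1)+4\lambda\}$. Except with probability $1/\ell$, this implies $|S|\le Cr_k^{d/2}\log\ell$.
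2. Call Climb$_{k-1}(\mathcal D,x_1)$, and pass on an outcome of type (i) or (iii). Otherwise we obtain $x_2\in\mathcal D_0$ with $\Psi(x_2)\ge\Psi(x_1)+19\lambda$.
3. Run breadth-first search from $x_2$ through adjacent cells of $\mathcal D_0$ whose estimates exceed $\widehat\Psi(x_1)+6\lambda$, evaluating each cell once. The resulting component $\mathcal D_1$ lies in $S$. Every cell of $\mathcal D_0\setminus\mathcal D_1$ adjacent to it has $\Psi\le\Psi(x_1)+8\lambda$. The cell $x_3\in\mathcal D_1$ with the largest estimate satisfies $\Psi(x_3)\ge\max_{\mathcal D_1}\Psi-2\lambda\ge\Psi(x_1)+17\lambda$.
4. Return the outcome of Climb$_{k-1}(\mathcal D_1,x_3)$. Type (ii) is impossible, since it would exceed $\max_{\mathcal D_1}\Psi$. A cell of type (iii) has $\Psi\ge\Psi(x_1)+16\lambda$, so it lies outside $\mathcal D$ and is a valid outcome.

Climb$_J(\mathbb Z^d,x)$ can only return type (i), because $B^J>\ell$. It makes fewer than $2^{J+1}=\ell^{o(1)}$ calls. Apart from its recursive calls, a call at level $k\ge1$ costs at most

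$$Cr_k^{d/2}\lambda^{-2}\log\ell\le\ell^{\max(0,\,d/2-2)+o(1)}$$

units, except with probability $1/\ell$. Capping the total cost at this order proves the upper bound. □

## 4 CONCLUSION

For Gaussian inputs, bounded outputs, and arbitrary compact convex solution spaces, the worst-case number of replications needed to find an $\varepsilon$-stationary point has exponent 3 exactly when $d\ge12$. In those dimensions, reusing each batch in a neighborhood of the solution that generated it already attains the best exponent. For $d\le11$, combining such reuse with imprecise long-range search attains a smaller exponent. For $d\le4$, the entire optimization costs about as much as estimating one gradient to accuracy $\varepsilon$. The exact exponents for $5\le d\le11$ remain open.

## A APPENDICES

### A.1 Proof of Lemma 1

*Proof.* Put $Z_i=\xi_i-\theta^0$ and $v=\theta-\theta^0$. The likelihood ratio is $\exp(\langle Z_i,v\rangle-\|v\|^2/2)$. Replace a summand by zero if $\|Z_i\|>C\sqrt{\log(1/\varepsilon)}$. For large $C$, this changes no summand except with probability $\varepsilon^p/2$. It also changes the expected value and gradient by at most $\varepsilon^2$, uniformly on the ball.

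The truncated summands and their first two derivatives are bounded on the ball by $A=\exp(O(\sqrt{\log(1/\varepsilon)}))$. Apply Hoeffding's inequality to the value and to each gradient coordinate on an $\varepsilon^2$-net. Passing from the net to the ball adds $O(A\varepsilon^2)=o(\varepsilon)$. Thus $\Lambda=C'A^2\log(1/\varepsilon)$ suffices. □

### A.2 Proof of Lemma 2

*Proof.* Put $\rho_0=\rho(x_0)$. The unit ball around $x_0$ lies in $\{-1\le t\le L\}$.

If $\rho_0\le28$, the ball lies in the tube, where $F=t-\rho$. The direction $(1,0)$ increases $F$ at rate at least $1/2$, and it is feasible when $t_0<L-1$.

Now let $\rho_0>28$. Put $u=(\gamma(t_0)-y_0)/\rho_0$ and $v=(-1,4u)$. On the ball, $\gamma(t)-y=\rho_0u+w$ with $\|w\|\le3/2$. Along $v$, therefore, $\rho$ decreases at rate at least $4(0.9)-1/2>3$. So a point in the tube remains in the tube, and $t-\rho/2$ increases.

Next, let $x$ lie in the ball and in a chamber $G$ of level $k$ born at $a$. Then $\rho(x)\le\frac32(t-a)$. This gives

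$$t-\rho(x)/2\ge a,\qquad\rho_0\le\tfrac32(t-a)+\tfrac32,\qquad t-a\ge17 .$$

Consider $x^*=x+(\rho_0/4)v=(t-\rho_0/4,\ \gamma(t)-w)$. Its $y$-part is within $\bar R_k$ of $\gamma(a)$. Moreover,

$$\|\gamma(t)-w-\gamma(a)\|\le\tfrac12(t-a)+\tfrac32\le\tfrac58(t-a)-\tfrac38\le t-\rho_0/4-a .$$

Hence $x^*\in G$. Since $G$ is convex and $\|x^*-x\|>2$, motion along $v$ stays in $G$ for as long as it stays in the ball. The same calculation, with $x=x_0$ and $a=0$, shows that $v$ is feasible for $X$.

Finally, entering the tube cannot decrease $\tau$. In the tube, $t-\rho/2$ is at least $-16$ and at least the birth time of every chamber containing the point.

Thus $\tau$ is nondecreasing along $v$ within the ball, while $-t$ increases at rate one. Take $e=v/\sqrt{17}$. □

### A.3 Proof of Lemma 3

*Proof.* A sum of $s$ independent uniform variables on $[-A,A]$ has a unimodal density bounded by $C/(A\sqrt s)$. After any shift and an application of $\pi_k$, the density is at most $C/(A\sqrt s)+C/R_k$. This follows by comparing the sum over preimages with an integral.

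Put $A=D_{k-1}$, so that $R_k^{11}=A^{12}$. After $s$ fresh steps, the position $p_i$ in a block of level $k$ therefore has density at most

$$CA^{-11}(s^{-11/2}+A^{-1}).\tag{7}$$

Fix $x=(t,y)$. Only checkpoints with $t_j<t\le L$ contribute. Group them by the smallest block that contains both checkpoint $j$ and time $t$. At each level at most one block contains $t$. It suffices to show that level $k$ contributes at most $Ck^2$.

Let this block have interval $[a,b]$. If $F(x)\ne F_j(x)$, then $x$ lies in the tube or in the chamber of a descendant block. In either case $\|y-\gamma(a)\|\le\bar R_k$. The initial rest ensures that $t-a\ge\bar R_k$, so $x$ lies in the block's own chamber. Both versions of $\tau(x)$ then lie in $[a,b]$, and

$$(F(x)-F_j(x))^2\le4L_k^2\le Ck^2A^4.\tag{8}$$

This settles $k=1$, where $A$ and the number of checkpoints are bounded.

Let $k\ge2$, and let checkpoint $j$ belong to child $i$. The steps $W_i,W_{i+1},\dots$ of the block are independent of $\mathscr F_j$. We bound $\mathbb P(F(x)\ne F_j(x)\mid\mathscr F_j)$ in three cases.

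1. *Time $t$ is in child $i+s$, with $s\ge1$.* A difference requires $\|y-p_{i+s-1}\|\le\bar R_{k-1}$. Since $\bar R_{k-1}^{11}\le CA^6$, (7) bounds the probability by $CA^{-5}(s^{-11/2}+A^{-1})$.
2. *Time $t$ is in link $i$ and in no child.* A difference requires $\|y-\gamma(t)\|\le30$. Here $\gamma(t)$ is a fixed convex combination of $p_i$ and the endpoint of child $i$. These are conditionally independent, and each involves a fresh step. One of the two coefficients is at least $1/2$. Applying (7) at level $k$ or $k-1$ bounds the probability by $CD_{k-2}^{-11}=CA^{-11/2}$.
3. *Time $t$ is in link $i'>i$ and in no child.* Again a difference requires $\|y-\gamma(t)\|\le30$. Condition on all steps except $W_{i'-1}$ and $W_{i'}$. The pair $(p_{i'-1},p_{i'})$ has density at most $CA^{-22}$ and is supported on a cube of side $4A$. Every convex combination of the two thus has density at most $CA^{-11}$. Since $\gamma(t)$ is such a combination plus a constant, the probability is at most $CA^{-11}$.

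There are at most $2A$ children. Summing the applicable bounds over $i$ gives at most $CA^{-5}$. Each child has at most $CA$ checkpoints. By (8), level $k$ contributes at most $Ck^2A^4\cdot A\cdot A^{-5}=Ck^2$. □

### A.4 Proof of Lemma 4

*Proof.* A cell that survives the test at scale $\lambda$ has $\Phi_x(z)>-\lambda$. The last scale used for $z$ is therefore at least $\frac12\max(-\Phi_x(z),g)$. The costs form a geometric series, so testing $z$ costs at most

$$b(z)=C\max(-\Phi_x(z),g)^{-2}.$$

For a uniform draw, $b$ has mean $\bar b=CM(x,Q,g)/|Q|$.

Call $z$ a target if $\Phi_x(z)\ge2g$. Let $z_1,z_2,\dots$ be the draws, and let $E$ be the event that the first target $z_i$ satisfies $\sum_{j<i}b(z_j)<1$. On $E$, Search accepts a cell.

For $i\le\lceil1/(2\bar b)\rceil$, Markov's inequality gives $\mathbb P(\sum_{j<i}b(z_j)<1)\ge1/2$. The probability that this happens with no earlier target is at least $1/2-\mathbb P(E)$. So if $\mathbb P(E)<1/4$, summing over the position of the first target gives

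$$\mathbb P(E)\ge\frac1{2\bar b}\cdot\frac u{|Q|}\cdot\frac14=\frac{u}{8CM(x,Q,g)} .\qquad\square$$

### A.5 Proof of Lemma 5

*Proof.* Write $a\lesssim b$ if $a\le\mu^Cb$ for all large $\ell$, where $C$ is absolute and does not depend on $\eta_0$. This notation absorbs constants and logarithms. Only finitely many exponents $C$ occur below. Choose $\eta_0$ so small that each corresponding factor $\mu^C$ is at most $\ell^{\zeta/100}\le\delta^{1/100}$.

We use three facts, valid for every scale $s$.

- (a) At a regular iteration, the conditional probability that some cell is accepted with $g\ge s$ is at most $\mu/s$, by Markov's inequality.
- (b) Exploration at scale $s$ selects any given $s$-cube within distance $\mu^2s$ with probability $\gtrsim1$.
- (c) By (6), the visited cells are covered by $O(\ell/s)$ balls of radius $s$. So the number of $s$-cubes within distance $\mu^2s$ of a visited cell is $\lesssim\ell/s$.

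The lower bounds on acceptance probabilities used below are deterministic functions of $V$, the current cell, and the sets involved. They hold simultaneously for all choices of those sets. We may therefore choose the sets after seeing the whole run. Every cube to which we apply Lemma 4 lies entirely within distance $\ell$ of the current cell, so the hypothesis $\Phi_x\ge-2\ell$ holds.

Let $U$ be the given cloud and put $k=m/20$.

*Step 1: surrounding the cloud.* For each $\delta$-cube $Q$ meeting $U$, put

$$u_Q=|U\cap Q|,\qquad i_Q=\min_{z\in U\cap Q}i(z)-8\delta\in I_{299-2m},\qquad x_Q=x_{i_Q},\qquad M_Q=M(x_Q,Q,\delta).$$

By regularity, all of $Q$ is within $(4m+2)\mu\delta$ of $x_Q$. By (3) and (6), $\Phi_{x_Q}\ge3\delta$ on $U\cap Q$.

Apply Lemma 4 to exploration with $r=s=g=\delta$. Together with (a) and (b), it gives $\min(1,u_Q/M_Q)\lesssim1/\delta$. By the choice of $\eta_0$, the minimum is less than one. Hence

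$$u_Q\le M_Q,\qquad\delta u_Q\lesssim M_Q.\tag{9}$$

Split the sum defining $M_Q$ into dyadic ranges of $\max(-\Phi_{x_Q},\delta)$. For some power of two $\lambda_Q\in[\delta,2\ell]$, the set $A_Q=\{z\in Q:\Phi_{x_Q}(z)\ge-\lambda_Q\}$ satisfies

$$|A_Q|\gtrsim\lambda_Q^2M_Q.\tag{10}$$

There are only $O(\log\ell)$ possible values of $\lambda_Q$. Retain the cubes with one common value $\lambda$, chosen so that $\sum_Qu_Q\gtrsim\ell\delta^k$. By (9), (10), and (c),

$$\ell\delta^{k+1}\lambda^2\lesssim\sum_Q|A_Q|\lesssim\ell\delta^{d-1}\le\ell\delta^{10}.\tag{11}$$

Thus $\delta^2\le\lambda^2\lesssim\delta^{9-k}$. This forces $k\le7.01$, and so $m\le140$. It also gives

$$2\lambda\le\delta^5\le\sqrt\ell,\qquad\delta^k\gtrsim\lambda^{2k/(9-k)}.\tag{12}$$

*Step 2: searching from farther away.* Let $s$ be a scale with $\delta<s\le\lambda$. For each $s$-cube $P$ containing a retained cube, put

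$$i_P=\min_{Q\subset P}i_Q-8s\in I_{298-2m},\qquad x=x_{i_P},\qquad A_P=\{z\in P:\Phi_x(z)\ge-2\lambda\}.$$

All of $P$ is within $(4m+4)\mu s$ of $x$.

For a retained $Q\subset P$, (6) gives $\Phi_x(x_Q)\ge4s$. Choose the scale $g_Q\ge s$ with $2g_Q\le\Phi_x(x_Q)<4g_Q$. The first inequality in (3) shows that $\Phi_x\ge2g_Q$ on $U\cap Q$ and $\Phi_x\ge-\lambda$ on $A_Q$. The second shows that, for $z\in Q$,

$$-\Phi_{x_Q}(z)\le-\Phi_x(z)+4g_Q+C\mu\delta .$$

Consequently $M(x,Q,g_Q)\lesssim M_Q$. By Lemma 4 and (9), Search$(x,Q,g_Q)$ accepts a cell with probability $\gtrsim u_Q/M_Q$.

Now consider exploration at iteration $i_P$ with the triple $(\delta,s,\lambda)$, and suppose that it selects $P$. Some draw lands in $A_P$ with probability at least $\frac12\min(1,\lambda^2|A_P|/s^d)$, and the first such draw is uniform on $A_P$. Draws outside $A_P$ always fail the test against $-3\lambda/2$, and draws in $A_Q$ always pass it. So if the first draw in $A_P$ lies in $A_Q$, the algorithm searches $Q$. These events are disjoint for different $Q$.

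Combining this with (a), (b), and (10), we get

$$\frac1s\gtrsim\min\Big(\frac1{|A_P|},\frac{\lambda^2}{s^d}\Big)\sum_{Q\subset P}|A_Q|\frac{u_Q}{M_Q}\gtrsim\frac{\lambda^2\sum_{Q\subset P}u_Q}{|A_P|+s^d\lambda^{-2}} .$$

Rearrange and sum over $P$, using (c) and $d\le11$. For an absolute $C_1$,

$$\ell s\lambda^2\delta^k\le\mu^{C_1}\Big(\sum_P|A_P|+\ell s^{10}\lambda^{-2}\Big).\tag{13}$$

*Step 3: the next cloud.* Put

$$s^*=\min\big\{\lambda,\ (\lambda^4\delta^k/(2\mu^{C_1}))^{1/9}\big\}.$$

If $s^*<2\delta$, let $U'=\bigcup_QA_Q$ and use (11). Otherwise let $s$ be the largest scale not exceeding $s^*$, and let $U'=\bigcup_PA_P$. In that case the last term of (13) accounts for at most half of the left side.

In both cases the union is disjoint and $|U'|\gtrsim\ell s^*\lambda^2\delta^k$. Using the indices $i_Q$ or $i_P$, the set $U'$ also meets the reward and distance conditions for an $(m+1)$-cloud at scale $2\lambda$.

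It remains to check its size. By (12), $|U'|\gtrsim\ell\lambda^{k'}$, where

$$k'=\min\Big\{3+\frac{2k}{9-k},\ \frac{22}9+\frac{20k}{9(9-k)}\Big\}.$$

For $0\le k\le7$,

$$k'-k=\min\Big\{\frac{k^2-10k+27}{9-k},\ \frac{9k^2-83k+198}{9(9-k)}\Big\}\ge\min\Big\{\frac29,\frac6{81}\Big\}>0.07 .$$

By the choice of $\eta_0$, $|U'|\ge\ell\lambda^{k+0.06}\ge\ell(2\lambda)^{k+1/20}$ for large $\ell$. Thus $U'$ is an $(m+1)$-cloud at scale $2\lambda\in[\delta,\delta^5]$. □
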